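# How Many Rollouts Does a Safe Policy Update Need? Sharp Thresholds and Rates for Fixed Batches

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees that reinforcement learning (RL) stays safe during training typically require a number of rollouts per update that grows with the target accuracy. We ask how small this number can be for updates that, like robust safe gradient flow-based RL (RSGF-RL), use only the current batch. The goal is to keep every policy feasible, with high probability, while reaching an average KKT residual of $\epsilon$. For one constraint we give a complete answer. With one rollout per update the task is impossible. With two, the optimal number of updates is $\Theta(\epsilon^{-6})$. With three, or any larger fixed number, it is $\Theta(\epsilon^{-13/3})$. For $m$ constraints, the task is possible exactly when there are at least $m+1$ rollouts per update, and the rate $\epsilon^{-13/3}$ is attainable exactly when there are at least $2m+1$. The updates attaining these bounds are explicit and tolerate small estimator bias. Under a uniform constraint qualification, they improve on the published $\tilde O(\epsilon^{-6})$ and $\tilde O(\epsilon^{-7})$ sample complexities for safe nonconvex learning, which were obtained with growing batches.

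## 1. Introduction

A policy that is trained on a physical system should satisfy its safety constraints at every stage of training. This is difficult because the constraints are known only through noisy rollouts, and good policies usually lie close to the boundary of the feasible set.

Existing guarantees control the noise by averaging. To reach an $\epsilon$-KKT point of a nonconvex problem through feasible iterates, the log-barrier method of Usmanova et al. (2024) uses $\tilde O(\epsilon^{-7})$ samples; Ni and Kamgarpour (2023) develop this approach for constrained Markov decision processes. The primal-dual method of Usmanova and Levy (2025) uses $\tilde O(\epsilon^{-6})$ samples for one constraint and $\tilde O(\epsilon^{-7})$ for several. Sharifi et al. (2026) preserve feasibility under gradient errors when constraint values are exact. Without constraints, stochastic gradient descent attains the optimal $O(\epsilon^{-4})$ using one sample per update (Ghadimi and Lan, 2013; Arjevani et al., 2023).

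Our starting point is the analysis and hardware deployment of RSGF-RL by Mestres et al. (2026), which builds on Mestres et al. (2025). Two features of that work motivate our question.

1. **The guarantees require large batches.** Their convergence bound has a floor of order $N^{-1/2}$ on the squared update direction, where $N$ is the number of rollouts per update. Their safety bound also has a floor that depends on $N$. Neither floor vanishes with the stepsize, and the authors report that their experiments do not meet the required bound on $N$.
2. **The analyzed update has no memory.** It is a function of the current estimates alone, with no multipliers or running averages.

We therefore ask: *what is the smallest fixed batch with which an update of this kind can learn safely, and what does each further rollout buy?* Our contributions are the following.

1. First, for $m$ constraints we construct updates that use $m+1$ and $2m+1$ rollouts, and show that they keep all iterates strictly feasible with high probability.
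2. Second, we show that they reach accuracy $\epsilon$ in $O(\epsilon^{-2m-4})$ and $O(\epsilon^{-13/3})$ updates, respectively. The proof requires neither convexity nor strict complementarity.
3. Third, we prove that $m$ rollouts never suffice, that $2m$ rollouts require $\Omega(\epsilon^{-6})$ updates, and that every fixed batch requires $\Omega(\epsilon^{-13/3})$.

The constructions use known ingredients. The link between $N$ independent samples and polynomials of degree $N$ goes back to Halmos (1946), and appears in RL as double sampling (Baird, 1995). The closest earlier method is that of Vary et al. (2024), who use independent samples to estimate a polynomial field for a matrix *equality* constraint; their iterates are not required to be feasible. Deterministic flows for inequality constraints built from Gram determinants appear in Karafyllis and Krstic (2017) and Birtea et al. (2026). To our knowledge, the two thresholds and the exponent $13/3$ are new.

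## 2. Background

### 2.1 Safe Reinforcement Learning

Write $a:b=\{a,\dots,b\}$. Let $V_0(\theta),\dots,V_m(\theta)$ be expected trajectory costs of a policy with parameter $\theta\in\mathbb R^d$, and consider
$$
\min_\theta V_0(\theta)\quad\text{s.t.}\quad V_i(\theta)\le0,\qquad i\in1:m. \tag{1}
$$
Let $\mathcal C$ be the feasible set. We use the notation
$$
p=\nabla V_0,\qquad q_i=\nabla V_i,\qquad Q=[q_1\ \cdots\ q_m],\qquad s_i=-V_i,\qquad S=\operatorname{diag}(s),
$$
together with $H=Q^\top Q+S$ and $J=(p,Q,s)$. The KKT residual at $\theta\in\mathcal C$ is
$$
r(\theta)=\inf_{\lambda\ge0}\big\{\|p+Q\lambda\|+\lambda^\top s\big\}.
$$
Each rollout at $\theta$ yields an estimate $Z=(\hat p,\hat Q,\hat s)$ of $J(\theta)$. Given the past, the estimates in a batch are independent and identically distributed. The components of a single estimate may be correlated, since they come from the same trajectory. An *instance* consists of a problem, an estimator and a point $\theta_0$ satisfying the following conditions.

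- **(A1)** The gradients $\nabla V_0,\dots,\nabla V_m$ are $L$-Lipschitz.
- **(A2)** On $\mathcal C$, we have $\|J\|\le B$, $\|Z\|\le B$ almost surely, and $\|\mathbb EZ-J\|\le\zeta$.
- **(A3)** On $\mathcal C$, we have $H\succeq\rho^2I$, where $\rho>0$.
- **(A4)** $s_i(\theta_0)\ge\epsilon$ for all $i$, and $V_0(\theta_0)-\inf_{\mathcal C}V_0\le\Delta$.

Condition (A3) is a uniform linear independence constraint qualification.

### 2.2 Robust Safe Gradient Flow and Fixed-Batch Rules

For $m=1$, the RSGF direction is the projection of $-p$ onto the ball
$$
\{\xi:\ -\alpha s_1+q_1^\top\xi+\tfrac\beta2\|\xi\|^2\le0\}.
$$
For $\alpha=1/2$ and $\beta=1$, the squared radius of this ball is $H$. Thus (A3) is the feasibility margin assumed by Mestres et al. (2026), imposed on $\mathcal C$. RSGF-RL computes this projection from batch averages. With a constant stepsize, it belongs to the following class.

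**Definition** *(Rule).* An *$N$-rollout rule* is an update
$$
\theta_{t+1}=\theta_t+\Phi(Z^1,\dots,Z^N),
$$
where the $Z^n$ are sampled at $\theta_t$ and $\Phi$ is measurable and *sign-equivariant*. The latter means that negating row $j$ of $(\hat p,\hat Q)$ in every sample negates $\Phi_j$ and leaves the other components unchanged.

Sign-equivariance says that the rule does not depend on the sign convention chosen for each parameter. It allows clipping, normalization, switching and tightened constraints. The map $\Phi$ may depend on $\epsilon$, on the horizon and on all the constants above.

Fix $\delta\in(0,1)$. A rule *succeeds in $K$ updates* if, on every instance, with probability at least $1-\delta$,
$$
\theta_0,\dots,\theta_K\in\mathcal C\qquad\text{and}\qquad\frac1K\sum_{t=0}^{K-1}r(\theta_t)\le\epsilon. \tag{2}
$$
Let $K_N(\epsilon)$ be the least $K$ for which some $N$-rollout rule succeeds, with $K_N(\epsilon)=\infty$ if there is none.

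## 3. Safe Reinforcement Learning with a Fixed Number of Rollouts

A small stepsize averages out noise in an update, but it does not remove bias. We therefore look for directions that are polynomial in $J$, since these can be estimated without introducing bias. For a parameter $\mu>0$, let
$$
F=-w\,g,\qquad g=p+Qu, \tag{3}
$$
with one of the following two choices. The table also fixes a stepsize $h$ and an effective stepsize $\gamma$ used in the analysis.

| Rule | $N$ | $u$ | $w$ | $h$ | $\gamma$ |
|---|---|---|---|---|---|
| Barrier | $m+1$ | $\mu S^{-1}\mathbf 1$ | $\det S$ | $\mu^{m+2}$ | $\mu^{2m+2}$ |
| Projection | $2m+1$ | $H^{-1}(\mu\mathbf 1-Q^\top p)$ | $\det H$ | $\mu^{7/3}$ | $\mu^{7/3}$ |

By Cramer's rule, $F$ is a sum of products of at most $N$ factors from $p,q_i,s_i$, joined by scalar and inner products. Define $\hat F$ by replacing the $n$th factor of each product by its estimate from the $n$th rollout, and update by
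$$
\theta_{t+1}=\theta_t+h\hat F. \tag{4}
$$
This is an $N$-rollout rule.

**Example** *(One constraint).* With superscripts indexing rollouts, the two directions are
$$
\hat F=-\hat s^1\hat p^2-\mu\hat q^1,\qquad
\hat F=-\big(\langle\hat q^1,\hat q^2\rangle+\hat s^1\big)\hat p^3+\langle\hat q^2,\hat p^3\rangle\hat q^1-\mu\hat q^1,
$$
up to the order in which rollouts are assigned to factors. The first slows down in every direction near the boundary. The second keeps its speed along the boundary. •

In this section and in Appendices A and B, $c$ and $C$ denote positive constants that depend only on $(m,B,L,\rho,\Delta)$. In particular, they have no further dependence on $d$. Let $\mathbb E_t$ denote expectation given the history up to $\theta_t$. Independence gives $\mathbb E_t\hat F=F(\mathbb E_tZ)$. Hence, for $\theta_t\in\mathcal C$ and $\mu\le1$,
$$
\|\hat F\|\le C,\qquad\|\mathbb E_t\hat F-F(J(\theta_t))\|\le C\zeta. \tag{5}
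$$

We first address safety.

**Proposition 1** *(Probabilistic safety).* Consider either rule, with $\mu\le\epsilon$ sufficiently small and $\zeta\le h/\mu$. For every $K$, with probability at least $1-mK\exp(-c\mu^{-1/3})$,
$$
V_i(\theta_t)\le-c\mu\qquad\text{for all }i\in1:m,\ t\in0:K. \tag{6}
$$

The proof is in Appendix A. No single batch certifies that its update is safe. Instead, a violation would require a long run of updates against an inward drift.

We now turn to convergence.

**Proposition 2** *(Convergence).* Under the same assumptions, with probability at least $1-(mK+1)\exp(-c\mu^{-1/3})$, both (6) and the following bound hold:
$$
\frac1K\sum_{t=0}^{K-1}r(\theta_t)\le C\Big(\mu+\frac1{\gamma\mu K}\Big). \tag{7}
$$

The proof is in Appendix B. Take $\mu=c\epsilon$ and $K=\lceil1/(\gamma\mu^2)\rceil$. For small $\epsilon$, the barrier rule then succeeds in $O(\epsilon^{-2m-4})$ updates, and the projection rule succeeds in $O(\epsilon^{-13/3})$ updates. The latter tolerates a bias of order $\epsilon^{4/3}$. Since $N$ is fixed, the total number of rollouts has the same order as $K$.

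## 4. Necessary Numbers of Rollouts

We next show that both batch sizes are sharp.

**Proposition 3** *(Lower bounds).* Fix $m\ge1$, $d\ge m+1$ and $N\ge1$, and let $\zeta=0$. Let $B,L,\Delta$ be sufficiently large and $\rho$ sufficiently small in terms of $m$ and $d$. There are $c,\epsilon_0,\delta_0>0$, depending only on $(m,d,N)$, such that for $\epsilon\le\epsilon_0$ and $\delta\le\delta_0$:

- (a) if $N\le m$, then $K_N(\epsilon)=\infty$;
- (b) if $N\le2m$, then $K_N(\epsilon)\ge c\epsilon^{-6}$;
- (c) in all cases, $K_N(\epsilon)\ge c\epsilon^{-13/3}$.

The proof is in Appendices C and D. A rule can ignore surplus rollouts, so Propositions 2 and 3 combine to answer our question.

**Theorem 4** *(The value of a rollout).* In the setting of Proposition 3, for fixed $\delta\le\delta_0$ and as $\epsilon\to0$,
$$
K_N(\epsilon)=\begin{cases}
\infty,&N\le m,\\
\Omega(\epsilon^{-6})\text{ and }O(\epsilon^{-2m-4}),&m+1\le N\le2m,\\
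\Theta(\epsilon^{-13/3}),&N\ge2m+1.
\end{cases}
$$
In particular, for one constraint, $K_1=\infty$, $K_2=\Theta(\epsilon^{-6})$, and $K_N=\Theta(\epsilon^{-13/3})$ for every fixed $N\ge3$.

We briefly describe where these numbers come from. For a suitable estimator, the mean of any rule is a polynomial of degree at most $N$ in $J$, and it must nearly vanish at KKT points. This forces degree at least $m+1$. Keeping full speed where all constraints are active forces degree at least $2m+1$.

The exponent $13/3$ comes from small Lagrange multipliers. If the multiplier is $a$, a polynomial field restores the distance to the boundary at a rate of order $a$. That distance then fluctuates by about $\sqrt{h/a}$, and a cross term in the objective turns the fluctuation into a KKT residual. This can be arranged for $a$ as small as $\epsilon^{1/3}$, which forces $h\lesssim\epsilon^{7/3}$.

### 4.1 Discussion on scope and theory to practice gap

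The lower bounds concern time-invariant rules that must work for every estimator satisfying (A2). They do not cover methods with memory, batches that grow with $1/\epsilon$, or rules that exploit the form of a particular estimator. For $m\ge2$, we have not determined the exact exponents in the range $m+1\le N\le2m$.

Our assumptions also differ from those behind the $\tilde O(\epsilon^{-6})$ and $\tilde O(\epsilon^{-7})$ bounds cited above. We assume bounded noise, as Mestres et al. (2026) do, rather than sub-Gaussian noise. For $m\ge2$, (A3) is stronger than a Mangasarian–Fromovitz condition.

We report no experiments, and the constants in our proofs are conservative. Propositions 1 and 2 also hold when each $Z^n$ is an average over a group of rollouts. With one constraint and many parallel environments, the projection rule can therefore be applied by splitting the batch into three independent groups of equal size.

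## 5. Conclusions

Safe learning without memory needs $m+1$ rollouts per update. With $2m+1$ rollouts it reaches the best rate available to any fixed batch, which exceeds the unconstrained rate by a factor of order $\epsilon^{-1/3}$. The exponents between the two thresholds for several constraints, and the effect of time-varying stepsizes, remain open.

## Appendix A. Proof of Proposition 1

Throughout, $[x]_+=\max\{x,0\}$ and $f(x)=x-1-\log x\ge0$. We use a standard drift estimate in the style of Hajek (1982).

**Lemma 5** *(Excursions).* Let $X_t$ be an adapted process with $X_0\le x_0$, let $\tau$ be a stopping time, and let $a,b,\ell>0$. Suppose that for $t<\tau$ we have $|X_{t+1}-X_t|\le b$, and also $\mathbb E_t[X_{t+1}-X_t]\le-a$ whenever $X_t>x_0$. Then $X$ reaches $x_0+b+\ell$ by time $\min\{K,\tau\}$ with probability at most $Ke^{-2a\ell/b^2}$.

*Proof.* An excursion above $x_0$ begins at one of at most $K$ times, at a value at most $x_0+b$. By Hoeffding's lemma, $\exp(2aX_t/b^2)$ is a supermartingale when stopped at the end of the excursion or at $\tau$. Apply the maximal inequality to each starting time and sum. ∎

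For each rule we define a set $\Omega\ni\theta_0$ on which
$$
s_i\ge c\mu,\qquad\|u\|\le C,\qquad hw\ge c\gamma, \tag{8}
$$
and bound the probability that the exit time $\tau$ from $\Omega$ is at most $K$. Since $h=o(\mu)$, the slacks along a step starting in $\Omega$ stay above half of their initial values.

*Projection rule.* By (A2) and (A3), on $\mathcal C$ we have $c\le w\le C$ and $\|u\|\le U$ for a constant $U\ge1$. The definition of $u$ gives
$$
q_i^\top g=\mu-s_iu_i. \tag{9}
$$
Let $\Omega=\{\theta:\min_is_i\ge\mu/(4U)\}$. If $\theta_t\in\Omega$ and $s_i<\mu/(2U)$, then (A1), (5) and (9) give
$$
\mathbb E_t[V_i(\theta_{t+1})]-V_i(\theta_t)\le-hw\mu/2+Ch\zeta+Ch^2\le-ch\mu.
$$
Apply Lemma 5 to each $V_i(\theta_t)$ with $x_0=-\mu/(2U)$, $b=Ch$ and $\ell=\mu/(8U)$. This gives $\mathbb P(\tau\le K)\le mK\exp(-c\mu^2/h)$, and $\mu^2/h=\mu^{-1/3}$.

*Barrier rule.* On $\{s>0\}$ define
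$$
X=\mu\sum_if(\min\{1,s_i/\mu\}),\qquad y_i=[u_i-1]_+.
$$
Then $X(\theta_0)=0$, $\nabla X=Qy$ and $X\le\mu\sum_iy_i$. Since $y_i>0$ only when $s_i<\mu$, (A3) gives $\|Qy\|^2\ge(\rho^2-\mu)\|y\|^2$. Since $0\le u_i-y_i\le1$,
$$
\nabla X^\top g\ge\|Qy\|^2-C\|Qy\|.
$$
Hence there is a constant $C_0$ such that $X>C_0\mu$ implies $\nabla X^\top g\ge1$.

Let $\Omega=\{s>0,\ X\le(C_0+2)\mu\}$. It satisfies (8) because $f(x)\to\infty$ as $x\to0$. Along a step from $\Omega$, the gradient $\nabla X$ is bounded and $C/\mu$-Lipschitz. Therefore, when $X(\theta_t)>C_0\mu$,
$$
\mathbb E_t[X(\theta_{t+1})]-X(\theta_t)\le-hw+Ch\zeta+Ch^2/\mu\le-ch\mu^m.
$$
Lemma 5 with $x_0=C_0\mu$, $b=Ch$ and $\ell=\mu$ gives $\mathbb P(\tau\le K)\le Ke^{-c/\mu}$. ∎

## Appendix B. Proof of Proposition 2

**Lemma 6** *(Descent).* For each rule there are functions $W$ and $\mathcal D\ge0$ such that $W(\theta_0)-\inf_\Omega W\le C$, such that $r\le C\mathcal D/\mu$ on $\Omega$, and such that whenever $\theta_t\in\Omega$,
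$$
W(\theta_{t+1})\le W(\theta_t)-c_1\gamma\mathcal D(\theta_t)+C\gamma\mu^2+\xi_t. \tag{10}
$$
Here $c_1>0$ is a constant, $\mathbb E_t\xi_t=0$ and $\xi_t^2\le C\mu\gamma\mathcal D(\theta_t)$.

*Proof for the projection rule.* We use a smoothed exact augmented Lagrangian of the type studied by Glad and Polak (1979). Its curvature is tuned to order $\mu^{-1/3}$.

*Step 1 (smoothing the multipliers).* We use the following result of Lasry and Lions (1986). If $\phi:\mathbb R^d\to\mathbb R$ is bounded and $G$-Lipschitz, then for every $a>0$ there is a $G$-Lipschitz function $\phi_a$ with $(2/a)$-Lipschitz gradient such that $\max\{\inf\phi,\phi-2aG^2\}\le\phi_a\le\phi$.

By (A1)–(A3), $[u_i]_+$ is $C$-Lipschitz on $\mathcal C$. Extend it to a $C$-Lipschitz map $\mathbb R^d\to[0,U]$ and apply this result with $a=c\mu$. We obtain a $C$-Lipschitz function $\lambda_i$ with $C/\mu$-Lipschitz gradient such that, on $\mathcal C$,
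$$
0\le\lambda_i\le[u_i]_+\le\lambda_i+\mu. \tag{11}
$$

*Step 2 (the Lyapunov function).* Let $\eta=c_0\mu^{1/3}$, with $c_0$ chosen in Step 3. Define
$$
M(y)=\min_{x>0}\Big\{-\mu\log x+\frac{(x-y)^2}{2\eta}\Big\},\qquad
W=V_0+\sum_i\Big[M(s_i-\eta\lambda_i)-\frac\eta2\lambda_i^2\Big].
$$
The derivative $M'$ is $1/\eta$-Lipschitz, and $v=-M'(y)$ is the positive root of $v(y+\eta v)=\mu$. On $\mathcal C$, set
$$
v_i=-M'(s_i-\eta\lambda_i),\qquad\omega_i=v_i-\lambda_i,\qquad b_i=s_i+\eta v_i.
$$
Then $v_i(s_i+\eta\omega_i)=\mu$. Rearranging this identity, and using $\mu\le v_ib_i\le b_i^2/\eta$, gives
$$
\mu-s_i\lambda_i=b_i\omega_i,\qquad b_i\ge\sqrt{\eta\mu}=c_0^{-3/2}\eta^2. \tag{12}
$$
If $\omega_i>0$, then $\eta\omega_i^2\le\mu$. So $v_i\le U+1$ for small $\mu$, and $b_i$ and $\omega_i$ are bounded. The minimizer defining $M(s_i-\eta\lambda_i)$ is $\mu/v_i=s_i+\eta\omega_i\in[c\mu,C]$. Hence $|W-V_0|\le C$ on $\mathcal C$.

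*Step 3 (decrease along the field).* Differentiation gives
$$
z:=\nabla W=p+Qv+\eta\sum_i\omega_i\nabla\lambda_i. \tag{13}
$$
By (9), with a constant $C_2$ independent of $c_0$,
$$
z^\top g\ge\|g\|^2+\sum_i(v_i-u_i)(\mu-s_iu_i)-C_2\eta\|\omega\|\|g\|.
$$
Put $e_i=\lambda_i-u_i$. By (12), the $i$th summand equals $(\omega_i+e_i)(b_i\omega_i+s_ie_i)$. We bound it using (11).

- If $u_i\ge0$, then $|e_i|\le\mu$. Since $s_i\le b_i$, the summand is at least $b_i\omega_i^2-2b_i|\omega_i|\mu\ge\frac12b_i\omega_i^2-C\mu^2$.
- If $u_i<0$, then $\lambda_i=0$, $\omega_i>0$ and $b_i\omega_i=\mu$. The summand is at least $b_i\omega_i^2+\mu|u_i|$.

Let $u^-=\sum_i[-u_i]_+$ and
$$
\mathcal D=\|g\|^2+\eta^2\|\omega\|^2+\mu u^-+\mu^2.
$$
Choose $c_0$ so that $c_0^{-3/2}\ge C_2^2+1$. Then (12) and Young's inequality give
$$
z^\top g\ge\mathcal D/2-C\mu^2. \tag{14}
$$
To bound the residual, use the multiplier $[u]_+$. By (9), $s_i[u_i]_+\le\mu+B\|g\|$. Therefore $r\le C(\|g\|+u^-+\mu)\le C\mathcal D/\mu$.

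*Step 4 (the discrete step).* Along a step, $v$ and $\omega$ change by at most $Ch/\eta$, and $\nabla\lambda_i$ changes by at most $Ch/\mu$. By (13), the first-order Taylor remainder of $W$ is thus at most
$$
Ch^2\big(1/\eta+\eta\|\omega\|/\mu\big)\le Ch\big(\mu^2+\mu\sqrt{\mathcal D}\big).
$$
Since $z=g+Q(v-u)+\eta\sum_i\omega_i\nabla\lambda_i$, we have $\|z\|\le C(\sqrt{\mathcal D}/\eta+u^-)$. So the bias contributes at most
$$
Ch\zeta\|z\|\le Ch\big(\mu\sqrt{\mathcal D}+\mu^{1/3}\mathcal D\big).
$$
Combining these bounds with (14), $c\le w\le C$ and Young's inequality proves (10), with $\xi_t=hz^\top(\hat F-\mathbb E_t\hat F)$. Finally, $u^-\le C$ implies $\|z\|^2\le C\mathcal D/\mu$, so $\xi_t^2\le Ch^2\mathcal D/\mu\le C\mu\gamma\mathcal D$. ∎

*Proof for the barrier rule.* We adapt the Moreau envelope argument of Davis and Drusvyatskiy (2019). Let $\mathcal B=V_0-\mu\sum_i\log s_i$ on $\{s>0\}$, so that $g=\nabla\mathcal B$. For a small constant $\eta\le1$, let
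$$
W(\theta)=\min_y\big\{\mathcal B(y)+\|y-\theta\|^2/(2\eta)\big\}.
$$
The minimum is attained because $\mathcal B$ is bounded below and tends to infinity when a slack tends to zero. Moreover, $\inf_{\mathcal C}V_0-C\le W\le\mathcal B$, which bounds $W(\theta_0)-\inf W$.

Fix $\theta\in\Omega$ and a measurably chosen minimizer $y$. Set $z=(\theta-y)/\eta=\nabla\mathcal B(y)$ and $v=u(y)$. For strictly feasible $x,x'$, (A1) gives
$$
\mathcal B(x')\ge\mathcal B(x)+\nabla\mathcal B(x)^\top(x'-x)-\tfrac L2(1+\|u(x)\|_1)\|x'-x\|^2+\mu\sum_if\Big(\frac{s_i(x')}{s_i(x)}\Big). \tag{15}
$$
Apply (15) with $(x,x')=(\theta,y)$ and use $\mathcal B(y)\le\mathcal B(\theta)-\eta\|z\|^2/2$. For small $\eta$ this gives $\|z\|\le4\|g\|\le C$. Then (A3) at $y$ gives
$$
\rho^2\|v\|^2\le\|z-p(y)\|^2+\mu\|v\|_1,
$$
so $\|v\|\le C$, uniformly in small $\eta$.

Let $E=\mu\sum_if(s_i(\theta)/s_i(y))$. Adding (15) for $(\theta,y)$ and for $(y,\theta)$ gives
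$$
z^\top g\ge(1-C\eta)\|z\|^2+E/\eta\ge\tfrac12(\|z\|^2+E).
$$
Set $\mathcal D=\|z\|^2+E+\mu^2$. Using the multiplier $v$ and the inequality $x\le2f(x)+2$, we get $r(\theta)\le C\|z\|+2E+2m\mu\le C\mathcal D/\mu$.

Finally, take $\theta=\theta_t$ and use $y$ as a candidate in the definition of $W(\theta_{t+1})$. This gives
$$
W(\theta_{t+1})\le W(\theta_t)+hz^\top\hat F+Ch^2.
$$
Here $hw\ge c\gamma$, $h^2=\gamma\mu^2$ and $h\zeta\le\gamma\mu$. Hence (10) holds with $\xi_t=hz^\top(\hat F-\mathbb E_t\hat F)$, and $\xi_t^2\le C\gamma\mu^2\mathcal D$. ∎

*Proof of Proposition 2.* Let $\kappa=c/\mu$ with $c$ small. By Hoeffding's lemma,
$$
\mathbb E\exp\Big(\kappa\sum_{t<\min\{K,\tau\}}\big[\xi_t-c_1\gamma\mathcal D(\theta_t)/2\big]\Big)\le1.
$$
So the sum exceeds $1$ with probability at most $e^{-\kappa}$. Outside this event and the event $\{\tau\le K\}$, summing (10) gives $\gamma\sum_{t<K}\mathcal D(\theta_t)\le C+C\gamma\mu^2K$. The bound $r\le C\mathcal D/\mu$ now gives (7). ∎

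## Appendix C. Instances for the lower bounds

From now on, constants depend only on $(m,d,N)$, and $\epsilon$ is sufficiently small. Fix a smooth function $\varphi\le2$ with bounded second derivative, $0\le\varphi'\le1$, and $\varphi(y)=y$ for $y\le1$. We write $\theta^{(j)}$ for coordinate $j$ and $\theta^{(I)}$ for the coordinates in a set $I$.

**Vertex instances.** Take $I\subset1:d$ and $A\subset1:m$ with $|I|=|A|\ge1$. Take vectors $\bar q_1,\dots,\bar q_m$ supported on $I$ and of norm less than $1$, such that $[\bar q_i]_{i\in A}$ has smallest singular value greater than $1/2$. For $\lambda_i,\sigma_i\in(1/2,1)$, set
$$
V_0=-\sum_{i\in A}\lambda_i\bar q_i^\top\theta,\qquad
s_i=\begin{cases}\varphi(-\bar q_i^\top\theta),&i\in A,\\ \sigma_i-\frac14\sin(4\bar q_i^\top\theta),&i\notin A.\end{cases}
$$
Start at a point where $s_i=1$ for $i\in A$. Every constraint with $s_i<1/4$ belongs to $A$ and has gradient $\bar q_i$, so (A3) holds.

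Suppose that $\theta\in\mathcal C$ and that $u\ge0$ makes $\|p+Qu\|+u^\top s$ smaller than a small constant. Then $u_i$ is small for $i\notin A$. It follows that $|u_i\varphi'(-\bar q_i^\top\theta)-\lambda_i|\le1/4$, and so $u_i\ge1/4$, for $i\in A$. Since the slacks are bounded, on $\mathcal C$ we obtain
$$
r\ge c\sum_{i\in A}s_i\ge c'\min\{1,\|\theta^{(I)}\|\}. \tag{16}
$$
As the parameters vary, $J(0)$ fills an open subset of the coordinate subspace
$$
\mathcal L_{I,A}=\{(p,Q,s):\text{ the rows of }(p,Q)\text{ outside }I\text{ vanish, and }s_i=0\text{ for }i\in A\}.
$$

**Edge instances.** These place a long shallow slope, as in Drori and Shamir (2020), along an edge of $\mathcal C$. Take a vertex instance with $A=1:m$ and a coordinate $j\notin I$. Add $\chi(\theta^{(j)})$ to $V_0$, where $\chi(0)=0$ and $\chi'(x)$ is $x$ clipped to $[-20\epsilon,20\epsilon]$. Start at $\theta^{(j)}=1/\epsilon$. The initial gap is at most $m+20$. The bound (16) still holds, and also $r\ge|\chi'(\theta^{(j)})|$.

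**Half-space instances.** Choose two coordinates $x,y$. Let $s_1=\varphi(y)$ and $s_i\equiv1$ for $i>1$, and start at $(x,y)=(0,1)$. For any objective, on $\mathcal C$,
$$
r\ge|p_x|,\qquad r\ge[-p_y]_+,\qquad r\ge[p_y]_+\min\{1,y\}. \tag{17}
$$
The *interior instances* have $V_0=\sqrt{1+(y-\sigma)^2}$ with $\sigma\in(1/2,1)$. By (17), they satisfy $r\ge c\min\{1,|y-\sigma|\}$. The *degenerate instance* has
$$
V_0=ay+\frac{a^2}2\sin\frac xa\sin\frac ya+a\sqrt{1+x^2},\qquad a=(32\epsilon)^{1/3}. \tag{18}
$$

**The estimator.** Let $n$ be the number of entries of $J$. Choose $\bar B$ such that $\|J\|_1\le\bar B/2$ on $\mathcal C$ in all these instances. On $\mathcal C$, sample from the law
$$
\mathbb P_J(Z=z)=2^{-n}\big(1+\langle z,J\rangle/\bar B^2\big),\qquad z\in\{\pm\bar B\}^n. \tag{19}
$$
Outside $\mathcal C$, sample from the uniform law $\mathbb P_0$. The law (19) has mean $J$, and its density with respect to $\mathbb P_0$ lies in $[1/2,3/2]$. All the instances satisfy (A1)–(A4) with $\zeta=0$ and constants depending only on $m$ and $d$.

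## Appendix D. Proof of Proposition 3

We need one probabilistic lemma.

**Lemma 7** *(Confinement).* Let $M_t$ be a martingale with $M_0=0$, increments bounded by $\ell$, and conditional variances in $[c\nu^2,C\nu^2]$. Let $\beta\in\mathbb R$. Suppose that, with probability at least $1/8$, we have $|M_t+\beta t|\le\ell$ for at least half of the times $t\in0:T-1$. Then $\nu^2T\le C'\ell^2$.

*Proof.* For $T\le4$ the claim follows from $c\nu^2\le\ell^2$. Otherwise, one of the stated times is at least $T/4$. By Kolmogorov's inequality, $\max_{t\le T}|M_t|\le C\nu\sqrt T$ with probability at least $15/16$. The two events intersect, so $|\beta|T\le C(\ell+\nu\sqrt T)$.

Let $X_t=M_t+\beta t$ and $\psi(x)=\sqrt{\ell^2+x^2}$. The function $\psi$ is convex and $1$-Lipschitz, and $\psi''\ge c/\ell$ on $[-2\ell,2\ell]$. Hence
$$
\mathbb E_t\psi(X_{t+1})\ge\psi(X_t)-|\beta|+c\nu^2\ell^{-1}\mathbf 1\{|X_t|\le\ell\}.
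$$
Summing gives $c\nu^2T/\ell\le\mathbb E|X_T|+|\beta|T\le C(\ell+\nu\sqrt T)$, which implies the claim. ∎

Now suppose that $\Phi$ succeeds in $K$ updates.

*Step 1 (removing large steps).* Fix $j$ and take a vertex instance with $I=\{j\}$, $A=\{1\}$ and $\mathcal C=\{\theta^{(j)}\ge0\}$. By (16), on the event (2) at least $K/2$ of the first $K$ iterates satisfy $\theta^{(j)}\le C_1\epsilon$.

Let $\pi_j=\mathbb P_0(|\Phi_j|>C_1\epsilon)$. Under $\mathbb P_0$, the variable $\Phi_j$ is symmetric by equivariance. So a step from any such iterate leaves $\mathcal C$ with probability at least $2^{-N-1}\pi_j$. Summing over the possible first exit times gives
$$
\delta\ge(1-\delta)(K/2)\,2^{-N-1}\pi_j.
$$
Thus $K\pi_j\le C\delta$.

Clip every component of $\Phi$ to $[-C_1\epsilon,C_1\epsilon]$. This preserves equivariance. On any of our instances, it changes the first $K$ updates with probability at most $2^NK\sum_j\pi_j\le C\delta$. For small $\delta_0$, we may therefore assume that $|\Phi_j|\le C_1\epsilon$ and that (2) holds with probability at least $1/2$ on every instance of Appendix C. The edge instance then forces $K\ge c\epsilon^{-2}$.

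*Step 2 (the mean update).* Let $F(J)$ now denote the mean of $\Phi$ under (19). Since (19) is affine in $J$, $F$ is a polynomial of degree at most $N$. By equivariance, each monomial of $F_j$ has odd degree in row $j$ of $(p,Q)$ and even degree in every other row.

Let $\|F\|$ be the largest absolute coefficient of $F$. Let $\nu^2$ be the largest variance of a component of $\Phi$ under $\mathbb P_0$, attained at coordinate $j_*$. The density bounds imply that, under any $\mathbb P_J$, each $\Phi_j$ has second moment at most $2^N\nu^2$, and $\Phi_{j_*}$ has variance at least $2^{-N}\nu^2$. Equivalence of norms on polynomials of bounded degree gives $\|F\|\le C\nu$. Define
$$
\Lambda=\|F\|+\nu^2+\frac1{\epsilon K}.
$$
By Step 1, $\Lambda\le C\epsilon$.

*Step 3 (approximate zeros).* Consider a vertex instance, with $\theta_*=0$ and $j\in I$. Alternatively, consider an interior instance, with $\theta_*$ a minimizer and $j$ the coordinate $y$. Let $\phi(\theta)=\sin(\theta^{(j)}-\theta_*^{(j)})$. The residual bounds in Appendix C give, on $\mathcal C$,
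$$
|\phi|+|\partial_j\phi-1|+\|J(\theta)-J(\theta_*)\|\le Cr(\theta).
$$
Along a step, $|\partial_j^2\phi|\le|\phi(\theta_t)|+C_1\epsilon$. Taylor's theorem therefore gives
$$
\big|\mathbb E_t\phi(\theta_{t+1})-\phi(\theta_t)-F_j(J(\theta_*))\big|\le C\Lambda\big(r(\theta_t)+\epsilon\big).
$$
Let $\tau$ be the first $t$ at which $\theta_t\notin\mathcal C$ or $\sum_{k\le t}r(\theta_k)>\epsilon K$, capped at $K$. Then $\mathbb E\tau\ge K/2$. Summing over $t<\tau$ and taking expectations yields $|F_j(J(\theta_*))|K/2\le2+C\Lambda\epsilon K$. Hence
$$
|F_j(J(\theta_*))|\le C\epsilon\Lambda. \tag{20}
$$
For $j\notin I$, the component $F_j$ vanishes on $\mathcal L_{I,A}$ by parity. So (20) bounds $F$ on a fixed open subset of $\mathcal L_{I,A}$. By equivalence of norms, all coefficients of the restriction of $F$ to $\mathcal L_{I,A}$ are at most $C\epsilon\Lambda$.

Every monomial of $F$ involves some number $k\ge1$ of rows. If it involves at most $m-k$ slack variables, it survives restriction to some $\mathcal L_{I,A}$, so its coefficient is at most $C\epsilon\Lambda$. Also, by parity, its degree is at least $2k-1$. We draw two conclusions.

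- **(i)** If $N\le m$, then $\|F\|\le C\epsilon\Lambda$.
- **(ii)** If $N\le2m$, then every monomial free of slack variables has $k\le m$, so its coefficient is at most $C\epsilon\Lambda$.

*Step 4 (a good window).* Let $1\le T\le K/2$. On the event (2), the quantity
$$
r(\theta_{t_0})+\frac1T\sum_{t=t_0}^{t_0+T-1}r(\theta_t) \tag{21}
$$
has average at most $4\epsilon$ over $t_0\in0:K-T$. So there is a deterministic $t_0$ for which, with probability at least $1/4$, (2) holds and (21) is at most $8\epsilon$. On this event we call the window *good*. At least half of the iterates in a good window have $r\le16\epsilon$.

*Step 5 (parts (a) and (b)).* Let $\Gamma=\epsilon\Lambda$ if $N\le2m$, and $\Gamma=\Lambda$ otherwise. In both cases $\Gamma K\ge1$.

Take an edge instance with $j=j_*$. The only nonzero entry in row $j$ of $(p,Q)$ is $\chi'$, and $|\chi'|\le20\epsilon$. By parity, $|F_j|\le C\epsilon\Lambda$ on $\mathcal C$. If $N\le2m$, then (ii) and (16) improve this to $|F_j|\le C\epsilon\Lambda(\epsilon+r)$. In both cases,
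$$
|F_j|\le C\Gamma(\epsilon+r). \tag{22}
$$
Take $T=\lfloor1/(2\Gamma)\rfloor$. Over a good window, the accumulated drift of $\theta^{(j)}$ is at most $C\epsilon$ by (22). Moreover, $|\theta^{(j)}|\le16\epsilon$ at the start and for at least half of the window. Lemma 7, applied to the martingale part with $\beta=0$ and $\ell=C\epsilon$, gives
$$
\nu^2\le C\epsilon^2\Gamma. \tag{23}
$$
On the event (2), the coordinate $\theta^{(j)}$ travels from $1/\epsilon$ to $[-\epsilon,\epsilon]$. By (22), Kolmogorov's inequality, (23) and $\Gamma K\ge1$,
$$
\frac1{2\epsilon}\le C\epsilon\Gamma K+C\nu\sqrt K\le C'\epsilon\Gamma K.
$$
Therefore
$$
\Gamma K\ge c\epsilon^{-2}. \tag{24}
$$
By (23) and (24), $\nu^2+1/(\epsilon K)\le C\epsilon\Lambda$. For small $\epsilon$, it follows that
$$
\Lambda\le2\|F\|\le C\nu. \tag{25}
$$
If $N\le m$, this contradicts (i), which proves (a). If $N\le2m$, then (23) and (25) give $\Lambda^2\le C\epsilon^3\Lambda$. So $\Gamma\le C\epsilon^4$, and (24) proves (b).

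*Step 6 (part (c)).* Use the half-space constraints with $y=\theta^{(j_*)}$. For $0\le y\le1$, the component $F_y$ is a polynomial in $(p_y,y,p_x)$ that is even in $p_x$. Its restrictions to $\{y=p_x=0\}$ and to $\{p_y=p_x=0\}$ have coefficients at most $C\epsilon\Lambda$. This follows from Step 3, applied to the vertex and interior instances respectively. Hence
$$
F_y=P_1(p_y,y)+p_y\,y\,P_2(p_y,y)+p_x^2P_3(p_y,y,p_x), \tag{26}
$$
where $P_1$ has coefficients at most $C\epsilon\Lambda$, and $P_2,P_3$ have coefficients at most $C\Lambda$.

Now take the degenerate instance (18). There,
$$
\frac a2\le p_y\le\frac{3a}2,\qquad p_x=\frac a2\cos\frac xa\sin\frac ya+\frac{ax}{\sqrt{1+x^2}}.
$$
Since $F_x$ is odd in $p_x$, (17) and (26) give
$$
|F_x|+|F_y|\le C\Lambda(\epsilon+r)\qquad\text{for }0\le y\le1. \tag{27}
$$

Take $T=\lfloor1/(a\Lambda)\rfloor$, which is at most $K/2$ by (24). Re-index time so that the window of Step 4 starts at $0$. By (23), $\nu\sqrt T\le C\epsilon/\sqrt a\le Ca^2$. So, with probability at least $1/8$, the window is good and the martingale parts of $x_t$ and $y_t$ stay within $Ca^2$ of zero throughout it. We work on this event.

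At the start, $r\le8\epsilon=a^3/4$. By (17), this gives $y_0\le a^2/2$ and
$$
\frac{a|x_0|}{\sqrt{1+x_0^2}}\le8\epsilon+\frac{y_0}2\le\frac{a^2}2,
$$
so $|x_0|\le a$. As long as $y\le1$, (27) bounds the accumulated drift by $C\Lambda\epsilon T\le Ca^2$. By induction, $y_t$ never exceeds $1$, and throughout the window
$$
y_t+|x_t-x_0|+|p_x(\theta_t)|+|p_y(\theta_t)-p_y(\theta_0)|\le Ca^2. \tag{28}
$$
For $0\le y\le Ca^2$, we have $|\partial_xp_x|\le Ca$ and $\partial_yp_x(x_0,y)\ge1/4$. Using (28) and $|p_x|\le r$, we obtain the sharper bound
$$
|y_t-y_0|\le4|p_x(\theta_t)-p_x(\theta_0)|+Ca^3\le C\big(r(\theta_t)+\epsilon\big). \tag{29}
$$
Substituting (28) and (29) into (26) shows that the drift is nearly constant:
$$
|F_y(J(\theta_t))-F_y(J(\theta_0))|\le C\Lambda\big(a|y_t-y_0|+a^4\big)\le Ca\Lambda\big(r(\theta_t)+\epsilon\big).
$$
These differences sum to at most $C\epsilon$ over the window.

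Let $M_t$ be the martingale part of $y_t$, and let $\beta=F_y(J(\theta_0))$. By (29), $|M_t+\beta t|\le C\epsilon$ for at least half of the window. Condition on a history up to the start of the window for which our event has conditional probability at least $1/8$. Then $\beta$ is deterministic, and Lemma 7 gives
$$
\nu^2\le C\epsilon^2/T\le C\epsilon^{7/3}\Lambda.
$$
By (25), $\Lambda\le C\epsilon^{7/3}$. Since $\Gamma\le\Lambda$, (24) yields $K\ge c\epsilon^{-13/3}$. ∎
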